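# How Small Can the Confidence Radius of LinIMED Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Indexed Minimum Empirical Divergence (IMED) algorithm for multi-armed bandits uses no confidence radius. Its linear versions, the LinIMED algorithms of Bian and Tan, use a squared radius $\beta$ of order $d\log T$, where $d$ is the dimension and $T$ is the horizon. We ask what happens when $\beta$ is smaller, or constant.

When the arm sets are chosen adaptively, we show that the worst-case regret of LinIMED-1 and LinIMED-2 is $\min\{T,\,T^{1/2+(d-1)/(2\beta)}\}$ up to logarithmic factors. Thus no constant radius gives the rate $\sqrt T$. When the arm sets are chosen in advance, the constant $\beta=d$ gives $\widetilde O(\sqrt T)$ regret whatever their geometry, while LinIMED-2 can fail for $\beta$ of order $d/\log d$. LinIMED-3 instead has sharp thresholds, at $d\log T$ and $\log T$ in the two settings.

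## 1 Introduction

In a stochastic linear bandit, a learner repeatedly selects a vector from a set that may change over time, and observes a noisy linear function of that vector. Most algorithms estimate the function by least squares and explore according to a confidence ellipsoid. The size of the ellipsoid is their main tuning parameter. Analyses take it large enough to contain the true parameter, while experiments usually take it much smaller.

### 1.1 Motivation and Related Work

IMED (Honda and Takemura, 2015) needs no such parameter, because a logarithmic term in its index decides when a neglected arm is revisited. Bian and Tan (2024) kept this term in LinIMED and also inserted the radius of Abbasi-Yadkori et al. (2011). They proved regret bounds of $O(d\sqrt T\log^{3/2}T)$ for LinIMED-1 and LinIMED-2, and $O(d\sqrt T\log T)$ for LinIMED-3. Their experiments shrink the radius by a tuned factor, which these bounds do not cover.

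LinIMED therefore has two mechanisms for exploration. This paper asks how much of the radius the logarithmic term can replace. Table 1 gives the answer.

| Algorithm | Arm sets | Worst-case regret, up to logarithms | Smallest $\beta$ for $\widetilde O(\sqrt T)$ |
|---|---|---|---|
| LinIMED-1, 2 | adaptive | $T\wedge T^{1/2+(d-1)/(2\beta)}$ | order $\log T/\log\log T$ |
| LinIMED-2 | oblivious | $\sqrt T$ when $\beta\ge d$ | between $cd/\log d$ and $d$ |
| LinIMED-3 | adaptive | $\sqrt T+(T\wedge T^{(d+1)/2}e^{-\beta/2})$ | $(d+o(1))\log T$ |
| LinIMED-3 | oblivious | $\sqrt T+Te^{-\beta/2}$ | $(1+o(1))\log T$ |

*Table 1: Regret as a function of the squared radius $\beta$, for fixed $d\ge2$.*

Two earlier works are closest. Balagopalan and Jun (2025) show that the randomized algorithm LinMED tolerates an under-specified noise level. Their radius still grows logarithmically with time. Ben Yahmed et al. (2026) give guarantees for LinUCB with any constant radius on curved arm sets, and show that a small radius causes linear regret on a polytope. Our constant-radius guarantee needs no curvature, and the arm set may change in every round. To our knowledge, the regret exponent of LinIMED as a function of its radius has not been determined before.

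Adaptive designs are known to bias least squares (Lai and Wei, 1982; Lattimore, 2023), and our adaptive lower bounds use the feedback design of Lai and Wei. Hamidi and Bayati (2020) let Thompson sampling create a bias through its own choices, which gives linear regret up to a horizon exponential in $d$. Our oblivious lower bound also uses the learner's choices, but the bias must grow without limit in a fixed dimension. Jin (2026) studies how adaptive arm sets change the dependence of the minimax regret on $d$ and on the number of arms. For LinIMED with a constant radius, they change the power of $T$.

## 2 Problem Statement

**Notations.** We write $\|x\|_V=\sqrt{x^\top Vx}$, and $\wedge$, $\vee$ for the minimum and maximum. Unless stated otherwise, $d\ge2$ is fixed, $T\to\infty$, and bounds are uniform over $1\le\beta\le\log^2T$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide constants and powers of $\log T$, both of which may depend on $d$.

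**The Stochastic Linear Bandit Model.** In round $t$ the learner receives a finite set $\mathcal A_t\subset\mathbb R^d$ of any size. It pulls $X_t\in\mathcal A_t$ and observes $Y_t=\langle\theta^*,X_t\rangle+\eta_t$. Let $x_t^*$ be a best arm in $\mathcal A_t$, and put
$$\Delta_t(x)=\langle\theta^*,x_t^*-x\rangle,\qquad \Delta_t=\Delta_t(X_t),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_t .$$

**Assumption 1.** All arms and $\theta^*$ have norm at most one. Given the past, $\mathcal A_t$ and $X_t$, the noise $\eta_t$ is 1-sub-Gaussian. For LinIMED-1 only, all mean rewards are nonnegative, as in Bian and Tan (2024).

The arm sets are *adaptive* if $\mathcal A_t$ may depend on $\theta^*$ and on the past. They are *oblivious* if the whole sequence is fixed beforehand. We write $\mathcal R_T^{\rm ad}$ and $\mathcal R_T^{\rm ob}$ for the supremum of $R_T$ over instances of each kind that satisfy Assumption 1.

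## 3 Description of LinIMED Algorithms with a Free Radius

Let $V_t=I+\sum_{s\le t}X_sX_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}Y_sX_s$. The estimated mean and the width of $x$ are
$$\hat\mu_t(x)=\langle\hat\theta_{t-1},x\rangle,\qquad w_t(x)=\|x\|_{V_{t-1}^{-1}}.$$
We omit $t$ when it is clear.

LinIMED-1 and LinIMED-2 score arms by $\hat\mu_t$, and LinIMED-3 scores them by $\hat\mu_t+\sqrt\beta\,w_t$. The *leader* $\hat x_t$ is an arm with the highest score, and $\hat\Delta_t(x)$ is the leader's score minus that of $x$. Each algorithm pulls an arm minimizing
$$I_t(x)=\frac{\hat\Delta_t(x)^2}{\beta w_t(x)^2}-\log\big(\beta w_t(x)^2\big),\tag{1}$$
where the right side is $+\infty$ for $x=0$. The variants treat the leader differently:

- LinIMED-1 leaves its index unchanged.
- LinIMED-2 caps its index at $\log T$.
- LinIMED-3 caps its index at $\log\big(C/\max_x\hat\Delta_t(x)^2\big)$, for a fixed $C\ge1$.

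These are the algorithms of Bian and Tan with $\lambda=1$ and a free parameter $\beta$ in place of their $\beta_t(\gamma)$.

### 3.1 Relation to the IMED algorithm

For orthonormal arms and no regularizer, $w_t(x)^{-2}$ is the number of pulls $N$ of $x$. With $\beta=2$, the index (1) is then $N\hat\Delta^2/2+\log N$ up to an additive constant. This is the Gaussian IMED index, so $\beta=2$ is the literal extension of IMED.

## 4 Theorem Statements

**Theorem 1.** For LinIMED-1 and LinIMED-2,
$$\mathcal R_T^{\rm ad}=\widetilde\Theta\Big(T\wedge T^{\frac12+\frac{d-1}{2\beta}}\Big).$$

**Theorem 2.** (a) For LinIMED-1 and LinIMED-2 with $\beta\ge d$, we have $\mathcal R_T^{\rm ob}=\widetilde\Theta(\sqrt T)$.

(b) There are absolute constants $C_0,C_0'$ such that, for all $d\ge2$ and $T\ge3$, LinIMED-2 with $\beta=C_0d\log(d\log T)$ satisfies
$$\mathcal R_T^{\rm ob}\le C_0'\,d\sqrt{T\log T}\,\log(d\log T).$$

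**Theorem 3.** There is an absolute constant $c>0$ such that, if $1\le\beta\le cd/\log d$, then LinIMED-2 has $\mathcal R_T^{\rm ob}\ge T^{0.9}$ for all large $T$.

**Theorem 4.** For LinIMED-3,
$$\mathcal R_T^{\rm ad}=\widetilde\Theta\Big(\sqrt T+\big(T\wedge T^{\frac{d+1}2}e^{-\beta/2}\big)\Big),\qquad \mathcal R_T^{\rm ob}=\widetilde\Theta\big(\sqrt T+Te^{-\beta/2}\big).$$

In the plane, the literal extension of IMED thus has regret $\widetilde\Theta(\sqrt T)$ on oblivious arm sets and $\widetilde\Theta(T^{3/4})$ on adaptive ones. For $d\ge3$ its regret on adaptive arm sets is $\widetilde\Theta(T)$.

The radius in Theorem 2(a) gives no useful confidence set. Even for a deterministic design with Gaussian noise, the ellipsoid can miss $\theta^*$ with constant probability.

For oblivious arm sets, Theorem 2(b) improves the bound of Bian and Tan by almost a factor $\log T$, only by shrinking the radius. It is within $\log(d\log T)$ of the lower bound $\Omega(d\sqrt{T\log T})$, which holds for $T\ge d^3$ (Li et al., 2019). Comparable rates are known for other algorithms (Li et al., 2021).

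The instance in Theorem 3 has independent Gaussian noise whose variance is zero in some prescribed rounds and one in the others. All other lower bounds use standard Gaussian noise.

## 5 Proof Sketch of Theorems 1 and 2

We state four lemmas and explain how they fit together. Complete proofs are in the appendices. Define
$$Z_t=\|\hat\theta_t-\theta^*\|_{V_t}^2,\qquad Z^*=\max_{0\le t<T}Z_t,\qquad \bar w_t=w_t(X_t)\vee(\beta T)^{-1/2}.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that $\sum_tw_t(X_t)^2\le2d\log(1+T/d)$. Hence, for $T\ge3$,
$$\sum_{t=1}^T\bar w_t^2\le\Lambda:=3d\log T.\tag{2}$$
Lemmas 1–3 hold for all $d\ge2$, $T\ge3$ and $\beta\ge1$.

**Lemma 1.** For a deterministic matrix $M\succ0$ and $z,R\ge1$,
$$\mathbb P\big(\exists t:\ Z_t\ge z,\ M\preceq V_t\preceq RM\big)\le\psi(z,R):=e(1+\log_2R)(3z)^{d/2}R^{\frac{d-1}2}e^{-z/2}.$$

Condition-number bounds of this kind are known (Whitehouse et al., 2023; Janz, 2026). We include a proof because we need the exact exponents.

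**Lemma 2.** Let $z\ge1$. For LinIMED-1 and LinIMED-2, every round with $Z_{t-1}\le z$ satisfies
$$w_t(x)\le B\Delta_t(x)+A\bar w_t\ \text{ for all }x\in\mathcal A_t,\qquad B\Delta_t\le A\bar w_t,\tag{3}$$
with $B=z$ and $A=A(z):=10\beta z^3e^{z/(2\beta)}\log T$.

**Lemma 3.** Let the arm sets be oblivious and let $z,A,B\ge1$. Suppose that an algorithm satisfies (3) in every round with $Z_{t-1}<z$. Then
$$\mathbb P(Z^*\ge z)\le2\Lambda\,\psi(z,20A^2\Lambda^2).$$

**Lemma 4.** There are $C_1,h>0$ depending only on $d$ with the following property. Let $0\le q=O(\log T)$ and $\zeta^2=(d-1)\log T+q-C_1$. Using at most $T/2$ singleton arm sets, an adaptive adversary reaches, with probability $\widetilde\Omega(e^{-q/2})$, a state with vectors $x,y$ such that
$$\langle\theta^*,y\rangle=\frac1{\log T},\qquad \hat\mu(y)\le-\zeta w(y),\qquad \hat\mu(x)\ge \frac{3h}4,$$
$$x^\top V^{-1}y=0,\qquad w(x)^{-2}=\lfloor T/(2d)\rfloor.$$
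Here $\|y\|=1/2$, and $\|x+sy\|\le1$ for $s\in[0,1]$. The vector $x$ and all arms offered have nonnegative means. If $q>C_1$, an oblivious adversary achieves the same with $\zeta^2=q-C_1$.

Lemma 2 describes what the logarithmic term provides. An estimation error $z$ multiplies the regret by roughly $e^{z/(2\beta)}$ at most, even when $z$ is far larger than $\beta$. An adaptive adversary can drive $z$ to $(d-1)\log T$ by Lemma 4, and essentially no further by Lemma 1. This gives the factor $T^{(d-1)/(2\beta)}$ in Theorem 1.

For oblivious arm sets, we compare two independent runs of the algorithm. They face the same sets, so (3) bounds the width of either run's arm in the other run's norm. Until the error reaches $z$, their design matrices therefore agree up to a factor of about $e^{z/\beta}$. This factor replaces $T$ in Lemma 1, and the error reaches $z$ with probability at most about $e^{(d-1)z/(2\beta)-z/2}$. Multiplying by the cost $e^{z/(2\beta)}$ gives $e^{-(\beta-d)z/(2\beta)}$, which is bounded when $\beta\ge d$.

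## 6 Future Work

Theorems 2 and 3 locate the critical radius for oblivious arm sets only up to a factor of order $\log d$. We also do not know whether a radius independent of $d$, such as $\beta=2$, suffices when the arm set never changes.

## A Proofs of the Lemmas in Section 5

### A.1 Proof of Lemma 1

We use the method of mixtures. Put $S_t=V_t(\hat\theta_t-\theta^*)=\sum_{s\le t}\eta_sX_s-\theta^*$. For each $v$, the process $\exp(\langle v,S_t\rangle-\|v\|_{V_t}^2/2)$ is a supermartingale with initial value at most $\sqrt e$. Averaging over $v\sim N(0,H^{-1})$ shows that the same holds for
$$\det(I+H^{-1}V_t)^{-1/2}\exp\Big(\tfrac12\|S_t\|^2_{(V_t+H)^{-1}}\Big).$$

Take $H_j=2^jM/z$ for $0\le j\le\log_2R$. On the event in the lemma, choose $j$ with $2^j\le\lambda_{\min}(M^{-1}V_t)<2^{j+1}$. Then $H_j\preceq V_t/z$, so
$$\|S_t\|^2_{(V_t+H_j)^{-1}}\ge \frac{Z_t}{1+1/z}\ge z-1.$$
Also $\det(I+H_j^{-1}V_t)\le(1+2z)(1+zR)^{d-1}\le(3z)^dR^{d-1}$. Ville's inequality and a union bound over $j$ finish the proof. ∎

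### A.2 Proof of Lemma 2

Every arm satisfies $I(x)\ge I(X_t)\ge-\log(\beta\bar w^2)$. For the leader this gives $w(\hat x)\le\bar w$. For an arm with $w(x)>\bar w$ it gives the first inequality below. The second follows from the Cauchy–Schwarz inequality.
$$\log\frac{w(x)^2}{\bar w^2}\le\frac{\hat\Delta(x)^2}{\beta w(x)^2},\qquad \hat\Delta(x)\le\Delta_t(x)+\sqrt{Z_{t-1}}\,\big(w(x)+\bar w\big).\tag{4}$$
If $w(x)>z(\Delta_t(x)+\bar w)$, then $\hat\Delta(x)/w(x)\le\sqrt z+1/\sqrt z$, and hence $w(x)\le e^{(z+3)/(2\beta)}\bar w$. In all cases,
$$w(x)\le z\Delta_t(x)+6ze^{z/(2\beta)}\bar w.\tag{5}$$
This proves the first part of (3). For the second part, start from
$$\Delta_t\le\hat\Delta(X_t)+\sqrt{Z_{t-1}}\,\big(w(x_t^*)+\bar w\big).\tag{6}$$
By (5), the last term is at most $7z^{3/2}e^{z/(2\beta)}\bar w$.

For LinIMED-2 we have $I(X_t)\le\log T$, so
$$\hat\Delta(X_t)^2\le\beta\bar w^2\log(\beta T\bar w^2).\tag{7}$$

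For LinIMED-1 we use nonnegativity as Bian and Tan do. If $\hat\mu(\hat x)<(\beta T)^{-1/2}$, then $\Delta_t\le\langle\theta^*,x_t^*\rangle\le\bar w+\sqrt z\,w(x_t^*)$, which suffices. Otherwise $\|\hat\theta_{t-1}\|_{V_{t-1}}\le\sqrt z+\sqrt T$ gives $w(\hat x)^{-2}\le4\beta zT^2$. Then $I(X_t)\le I(\hat x)$ gives $\hat\Delta(X_t)^2\le\beta\bar w^2\log(4\beta zT^2)$.

Both this bound and (7) imply $\hat\Delta(X_t)\le3\beta z\bar w\log T$. Substituting into (6) gives $z\Delta_t\le A(z)\bar w$. ∎

### A.3 Proof of Lemma 3

Let $\tau$ be the first $t$ with $Z_t\ge z$. We may assume $\mathbb P(\tau<T)>0$. Let $\mathbb Q$ be the law of a run conditioned on $\tau<T$, and define the deterministic, nondecreasing matrices
$$M_t=I+\sum_{s\le t}\mathbb E_{\mathbb Q}\big[X_sX_s^\top\mathbf 1\{s\le\tau\}\big].$$
They satisfy $\log\det M_T\le d\log T$.

*Lower bound on $V_\tau$.* Take two independent runs with law $\mathbb Q$, and mark the second with primes. The arm sets are oblivious, so $X_s'$ is also available to the first run and has the same gap there. For $s\le\tau\wedge\tau'$, apply the first part of (3) to the first run and the second part to the second run:
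$$w_s(X_s')\le B\Delta_s(X_s')+A\bar w_s\le A(\bar w_s'+\bar w_s).$$
Averaging over the second run and using (2),
$$\operatorname{tr}(V_\tau^{-1}M_\tau)\le d+\mathbb E'\sum_{s\le\tau\wedge\tau'}w_s(X_s')^2\le5A^2\Lambda .$$

*Upper bound on $V_\tau$.* We have $\operatorname{tr}(M_\tau^{-1}V_\tau)\le d+\sum_{s\le\tau}\|X_s\|^2_{M_s^{-1}}$. The $\mathbb Q$-expectation of the right side is
$$d+\sum_{s\le T}\operatorname{tr}\big(M_s^{-1}(M_s-M_{s-1})\big)\le d+\log\det M_T\le\Lambda.$$
By Markov's inequality, with $\mathbb Q$-probability at least $1/2$,
$$\frac{M_\tau}{5A^2\Lambda}\preceq V_\tau\preceq2\Lambda M_\tau.$$

*Conclusion.* Group the times $t$ by the value of $\lfloor\log_2\det M_t\rfloor$. There are at most $\Lambda$ groups. If $s$ is the first time in the group of $t$, then $M_s\preceq M_t\preceq2M_s$. Apply Lemma 1 under $\mathbb P$ to each group, with $M=M_s/(5A^2\Lambda)$ and $R=20A^2\Lambda^2$. This gives $\frac12\mathbb P(\tau<T)\le\Lambda\psi(z,R)$. ∎

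### A.4 Proof of Lemma 4

Use the basis $e_0,\dots,e_{d-1}$, and set
$$g=\frac1{\log T},\quad h=\frac1{4\sqrt d},\quad \theta^*=2(g,h,\dots,h),\quad y=\frac{e_0}2,\quad n=\Big\lfloor \frac T{2d}\Big\rfloor.$$

*The design.* For each $i\in\{1,\dots,d-1\}$ we run a copy of the design of Lai and Wei (1982). We suppress $i$, and use bars for running means. The regularizer is represented by four fictitious observations with $a_k=Y_k=0$ and $\xi_k=-h$, for $k\le4$. For $k=4,\dots,n-1$, offer the single arm
$$\tfrac12(a_{k+1}e_0+e_i),\qquad a_{k+1}=\bar a_k+\epsilon\bar\xi_k,$$
and let $\xi_{k+1}$ be its standard Gaussian noise. Then $Y_k=ga_k+h+\xi_k$ for all $k$. If some $|a_k|$ would exceed $1/2$, the adversary instead offers $\{e_1\}$ from then on.

We have
$$\sup_k|a_k|\le\epsilon\Big(\sup_k|\bar\xi_k|+\sum_k\frac{|\bar\xi_k|}{k+1}\Big),$$
and the bracket is almost surely finite for an infinite noise sequence. We can therefore fix $\epsilon=\epsilon(d)$ so that all copies are completed with probability at least $0.9$.

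Finally, offer $\{y\}$ for $n_0=\lceil\epsilon^2q\rceil$ rounds. Since $n_0(g+1/\epsilon)^2=q+O(1)$, these rewards sum to at most $-n_0/\epsilon$ with probability $\widetilde\Omega(e^{-q/2})$, independently of the earlier noise. We work on this event.

*The estimate of $y$.* Let $u$ be a candidate value of $\langle\theta,y\rangle$. After minimizing over coordinate $i$, copy $i$ contributes to the ridge loss the amount
$$\sum_{k=4}^{n-1}\frac k{k+1}\big(\xi_{k+1}-\bar\xi_k+(g-u)\epsilon\bar\xi_k\big)^2.$$
Summing over all copies, define
$$Q=\sum\frac k{k+1}\bar\xi_k^2,\qquad N=\sum\frac k{k+1}\bar\xi_k\xi_{k+1},$$
$$P=Q-N-\epsilon gQ+\frac{n_0}{\epsilon^2},\qquad D=Q+\frac{4+n_0}{\epsilon^2}.$$
Add the remaining regularizer $4u^2$ and the last $n_0$ rounds, and minimize over $u$. This gives $w(y)^{-2}=\epsilon^2D$ and $\hat\mu(y)/w(y)\le-P/\sqrt D$.

The identity
$$(k+1)\bar\xi_{k+1}^2-k\bar\xi_k^2=\frac{\xi_{k+1}^2}{k+1}+\frac k{k+1}\big(2\bar\xi_k\xi_{k+1}-\bar\xi_k^2\big)$$
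telescopes to
$$Q-2N=\sum_i\Big(\sum_{k=5}^n\frac{\xi_k^2}k-n\bar\xi_n^2+4h^2\Big).$$
This has mean $(d-1)\log T+O(1)$ and variance $O(1)$. Also $\mathbb EQ=O(\log T)$. So with probability at least $1/2$, all copies are completed, $|\bar\xi_n|=O(n^{-1/2})$ in copy 1, and
$$2P-D=Q-2N-2\epsilon gQ+\frac{n_0-4}{\epsilon^2}\ge(d-1)\log T+q-C_1=\zeta^2.$$
Then $P>0$ and $P^2/D\ge2P-D\ge\zeta^2$, as required.

*The vector $x$.* Let $x=\frac12(\bar a_ne_0+e_1)$, using copy 1. Then $Ve_1=nx/2$. It follows that $x^\top V^{-1}y=0$, $w(x)^2=1/n$ and $\hat\mu(x)=\bar Y_n=h+o(1)$. The claims about norms and true means follow from $|a_k|\le1/2$.

For the oblivious version, take every $a_k=0$. The formulas for $w(y)$ and $\hat\mu(y)$ then hold with $Q=N=0$. ∎

## B Regret for Adaptive Arm Sets (Proof of Theorem 1)

**Upper bound.** Lemma 1 with $M=I$ and $R=T$ gives, for $z=O(\log^2T)$,
$$\mathbb P(Z^*\ge z)=\widetilde O\big(1\wedge T^{(d-1)/2}e^{-z/2}\big).\tag{8}$$
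Let $z_0=\lceil(d+1)\log T\rceil$. By (8), the event $Z^*\ge z_0$ contributes $\widetilde O(1)$ to the regret. On the event $z\le Z^*<z+1$, Lemma 2 and (2) give $\sum_t\Delta_t\le A(z+1)\sqrt{T\Lambda}$. Summing over integers $0\le z<z_0$,
$$R_T\le\widetilde O(\sqrt T)\max_{0\le z\le z_0}e^{z/(2\beta)}\,\mathbb P(Z^*\ge z).\tag{9}$$
Since $1\wedge p\le p^{1/\beta}$, the maximum is $\widetilde O(T^{(d-1)/(2\beta)})$. Also $R_T\le2T$.

**Lower bound.** Every algorithm has regret $\Omega(\sqrt T)$ on some two-armed Gaussian bandit with nonnegative means of order $T^{-1/2}$ (Lattimore and Szepesvári, 2020, Theorem 15.2 and its proof). This settles the case $\beta\ge\log T/\log\log T$. We may thus assume $T^{(d-1)/\beta}\ge\log T$.

Apply Lemma 4 with $q=0$. When it succeeds, offer $\{x,x+sy\}$ in all remaining rounds, where $s>0$ and
$$s^2=1\wedge e^{-C_1-2}\,T^{(d-1)/\beta-1}.$$
By the Sherman–Morrison formula, pulling $x$ leaves $V^{-1}y$ and $\hat\mu(y)$ unchanged. It increases $N:=w(x)^{-2}$ by one.

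As long as only $x$ has been pulled in these rounds, it is therefore the leader. With $v=Ns^2w(y)^2\le Ts^2$, we have
$$I(x+sy)-I(x)\ge\frac{\zeta^2}\beta\,\frac v{1+v}-\log(1+v).$$
The right side is positive whenever $\zeta^2/\beta>1+\log(1+v)$. This holds for large $T$, because
$$1+v<e^{-C_1-1}T^{(d-1)/\beta}\le e^{\zeta^2/\beta-1}.$$
So $x$ is pulled in at least $T/2$ rounds, each with regret $s/\log T$. ∎

## C Regret for Oblivious Arm Sets (Proof of Theorem 2)

**(a)** Lemmas 2 and 3 give, for $z\le z_0$,
$$e^{z/(2\beta)}\,\mathbb P(Z^*\ge z)=\widetilde O\big(e^{-(\beta-d)z/(2\beta)}\big)=\widetilde O(1).$$
Now apply (9). The matching lower bound is the two-armed bound quoted above.

**(b)** All constants in this part are absolute. For $z\ge\beta\ge d$, Lemmas 2 and 3 give
$$\mathbb P(Z^*\ge z)\le(z\log T)^{O(d)}\exp\Big(\frac{(d-1)z}{2\beta}-\frac z2\Big).$$
When $C_0$ is large, this is at most $e^{-z/4}$. Hence $\mathbb E\big[\sqrt{Z^*}e^{2Z^*/\beta}\big]=O(\sqrt\beta)$.

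By (4), $w_t(x_t^*)\le e^{2Z^*/\beta}\bar w_t$. So (6) and (7) give
$$\Delta_t\le\bar w_t\sqrt{\beta\log(\beta T\bar w_t^2)}+2\sqrt{Z^*}e^{2Z^*/\beta}\,\bar w_t .$$
Jensen's inequality and (2) give $\sum_t\log(\beta T\bar w_t^2)\le T\log(\beta\Lambda)$. The Cauchy–Schwarz inequality now yields $R_T=O\big(\sqrt{\beta\Lambda T\log(\beta\Lambda)}\big)$, which is the claim. ∎

## D Lower Bound for Oblivious Arm Sets (Proof of Theorem 3)

An oblivious adversary cannot see the noise. It will instead offer one arm for every possible sequence of signs of the noise. The arms are placed along a parabola so that LinIMED selects the one matching the actual sequence.

In this appendix $O(\cdot)$ hides absolute constants, and $O_d(\cdot)$ hides constants depending on $d$.

### D.1 Construction

Set
$$m=\lfloor(d-1)/2\rfloor,\qquad K=m^8,\qquad r=m^{-12}.$$
Taking the constant of Theorem 3 small makes $m$ large and $\beta\log m/m$ small.

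Write a generic parameter as $(u,f_1,g_1,\dots,f_m,g_m)$, ignoring a leftover coordinate. We identify each arm with the linear form it defines. The pair $(f_i,g_i)$ is *block* $i$, and we usually suppress $i$. The true parameter has $u=-T^{-1/16}$ and all other coordinates zero.

Let $\Phi_1=\{0\}$, $\Phi_{k+1}=\{\phi\pm r^k:\phi\in\Phi_k\}$ and $s_k=\sum_{j=1}^{k-1}r^{2j}$. For $\phi\in\Phi_k$, define
$$a_{k,\phi}=r^{-2k}\big(g+2\phi f-(\phi^2+s_k)u\big),\qquad b_{k,\phi}=r^{-k}(f-\phi u).$$

First offer $\{u\}$ for $n_0$ rounds with standard Gaussian noise. Here $n_0\ge K^2$ is a large constant depending on $d$. Then, for each *level* $k=1,\dots,J$ and each block in turn, run two phases with $n_k=4r^{-4k}$:

1. Offer $\{a_{k,\phi}/\sqrt{n_k}:\phi\in\Phi_k\}$ for $K^2n_k$ rounds without noise.
2. Offer $\{(a_{k,\phi}+b_{k,\phi})/\sqrt{n_k}:\phi\in\Phi_k\}$ for $n_k$ rounds with standard Gaussian noise.

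All these arms have norm at most one. Take $J$ maximal subject to using at most $T^{1/10}$ rounds. Then
$$\frac{\log T}{480\log m}-O_d(1)\le J\le\frac{\log T}{480\log m}.$$
In all remaining rounds, offer $\{0,-u\}$.

Let $G_k$ be the sum of the noises in phase 2, divided by $\sqrt{n_k}$. Let $\mathcal E$ be the event that the first $n_0$ noises have mean in $[1/2,1]$ and that, at every level:

- $|G_k|\ge m^{-2}$ in every block;
- all partial sums forming $G_k$ have absolute value at most $m$;
- the average of $|G_k|$ over the blocks lies in $[1/2,1]$.

The Gaussian density bound and the inequalities of Kolmogorov and Chebyshev show that each level fails with probability $O(1/m)$. By independence, $\mathbb P(\mathcal E)\ge p_d2^{-J}$ for some $p_d>0$.

In each block put $c_k=\operatorname{sign}G_k$ and $\phi_k=\sum_{j<k}c_jr^j$. Abbreviate $a_k=a_{k,\phi_k}$ and $b_k=b_{k,\phi_k}$. Direct substitution gives
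$$b_k=c_ku+rb_{k+1},\qquad a_k=r^2a_{k+1}-2c_krb_{k+1}.\tag{10}$$
A pull at level $k$ is *on path* if it selects the arm labelled $\phi_k$.

### D.2 Statement of Lemmas

Both lemmas assume that $\mathcal E$ holds and $T$ is large.

**Lemma 5.** Let $1\le k<J$. Suppose that level $k$ is complete, no round after level $k+1$ has been played, and all pulls have been on path. Then in every block,
$$\tfrac13\le\hat\mu(u)\le2,\qquad \tfrac13m^{-2}\le c_k\hat\mu(b_k)\le2m,$$
$$w(a_k)\le\frac1K,\qquad w(b_k)\le2,\qquad w(u)^2\le\frac1{K^2}\wedge\frac8{mk}.$$

**Lemma 6.** All pulls of LinIMED-2 at levels $1,\dots,J$ are on path.

### D.3 Proof of Lemma 5

Write $a=a_k$, $b=b_k$ and $c=c_k$.

*Widths.* The quadratic form of $V$ is at least
$$n_0u^2+\sum_{\rm blocks}\sum_{j\le k}\big(K^2a_j^2+(a_j+b_j)^2\big).$$
This gives $w(a)\le1/K$ and $w(a+b)\le1$, so $w(b)\le2$. Each summand is at least $b_j^2/2$, and (10) gives $u^2\le2(b_j^2+b_{j+1}^2)$. Hence $w(u)^{-2}\ge n_0+m(k-1)/8$.

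*Reduction to pure noise.* Replacing each reward by its noise changes $\hat\theta$ in $V$-norm by at most
$$\Big(\sum_t\langle\theta^*,X_t\rangle^2\Big)^{1/2}\le T^{1/20-1/16}=o(1).$$
The widths above are bounded, so we may make this replacement at the cost of $o(1)$ errors.

Up to an additive constant, a block then contributes $L_{\rm old}+L_{\rm new}$ to the ridge loss, where
$$L_{\rm old}=r^2b_1^2+r^4a_1^2+\sum_{j<k}\big(K^2a_j^2+(a_j+b_j-G_j)^2\big),$$
$$L_{\rm new}=K^2a^2+(a+b-G_k)^2+\alpha K^2a_{k+1}^2+\nu(a_{k+1}+b_{k+1})^2-2G'(a_{k+1}+b_{k+1}).$$
Here $\alpha,\nu\in[0,1]$ are the completed fractions of the two phases at level $k+1$. The number $G'$ is a partial noise sum, with $|G'|\le m$.

We use $(u,a,b)$ as coordinates. By (10), for $j<k$, the forms $a_j$ and $b_j-c_ju$ have coefficient $O(r)$ on $u$ and coefficients $O(r^{k-j})$ on $(a,b)$.

*Minimization for fixed $u$.* Put $U=|u|+m$. We claim that the minimizing $(a,b)$ satisfies
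$$|a|=O(m^{-4}U),\qquad \operatorname{dist}\big(cb,\ \operatorname{conv}\{|G_k|,u\}\big)=O(m^{-4}U).\tag{11}$$
We first prove this for the minimizer of $L_{\rm new}$ alone.

**Case 1:** $\nu=0$, so $G'=0$. With $p=a+b$ and $\gamma=\alpha K^2r^{-4}$,
$$L_{\rm new}=K^2a^2+(p-G_k)^2+\gamma\big((1-2c)a+2cp-2u\big)^2.$$
Its minimizer has $a=O(U/K^2)$ and
$$cp=|G_k|+\frac{4\,(u-|G_k|)}{4+(1-2c)^2K^{-2}+\gamma^{-1}},$$
where the fraction is zero if $\gamma=0$. This gives (11).

**Case 2:** $\nu>0$, so $\alpha=1$. At $a_{k+1}=b_{k+1}=0$ we have $L_{\rm new}\le U^2$. Let $\omega=|a|+|a_{k+1}|$ at the minimizer. By (10), $2r|b_{k+1}|\le\omega$. Therefore
$$K^2\omega^2/2\le U^2+2m\omega/r,$$
which gives $\omega=O\big(U/K+m/(K^2r)\big)=O(m^{-4}U)$. Since $|cb-u|=r|b_{k+1}|\le\omega$, we again obtain (11).

At this minimizer, the gradient of $L_{\rm old}$ in $(a,b)$ is $O\big((K^2r^2+r)U\big)=O(m^{-8}U)$. The function $L_{\rm old}$ is convex, and $L_{\rm new}$ is strongly convex with an absolute constant. Adding $L_{\rm old}$ thus moves the minimizer by $O(m^{-8}U)$. This proves (11).

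*Minimization over $u$.* At the ridge estimate, differentiate half the loss in $u$, holding $(a,b)$ fixed in every block. By (11) and the coefficient bounds, each level $j<k$ of each block contributes
$$K^2a_j\,\partial_ua_j+(a_j+b_j-G_j)\,\partial_u(a_j+b_j)=u-|G_j|+O(m^{-8}U).$$
The regularizer and levels $k$ and $k+1$ together contribute $O_d(U)$, with a constant independent of $k$ and $n_0$. Thus
$$\big(n_0+m(k-1)\big)u=\sum_{t\le n_0}\eta_t+\sum_{\rm blocks}\sum_{j<k}\big(|G_j|+O(m^{-8}U)\big)+O_d(U).$$

For $n_0$ large, $\mathcal E$ implies that $u$ is within $O\big(m^{-8}(|u|+m)\big)$ of $[1/2,1]$. Hence $u\in[0.4,1.1]$. The errors in (11) are then $O(m^{-3})$. Together with $m^{-2}\le|G_k|\le m$, this gives the stated bounds. ∎

### D.4 Proof of Lemma 6

Level 1 offers singletons. Consider a round at level $k+1$, and assume inductively that all earlier pulls were on path. Write $a=a_k$, $b=b_k$ and $c=c_k$.

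Up to a common positive factor, the arm labelled $\phi\in\Phi_{k+1}$ is
$$x_D=a+2Db-(D^2+1)u+\iota r(b-Du),\qquad D=\frac{\phi-\phi_k}{r^k}.$$
Here $\iota=0$ in phase 1 and $\iota=1$ in phase 2. Either $D=\pm1$ or $r^{-1}\le|D|\le r^{-k}$. The on-path arm is $x_c$.

A common factor does not affect comparisons of (1), and the cap only helps the leader. So it suffices to show, for each $D\ne c$, that $\delta_D:=\hat\mu(x_c-x_D)$ is positive and that
$$\delta_D^2>\beta\,w(x_D)^2\log\frac{w(x_D)^2}{w(x_c)^2}.\tag{12}$$

We first note that $r^3\le w(x_c)\le5$. The upper bound follows from Lemma 5. For the lower bound, take the parameter $v$ with $b=1$, $a=u=0$ and all other blocks zero. Then $|x_c(v)|\ge1$ and $\|v\|_V=O(Kr^{-2})\le r^{-3}$. Now use $w(x_c)\ge|x_c(v)|/\|v\|_V$.

**Case 1:** $|D|\ge r^{-1}$. Lemma 5 gives $\delta_D\ge D^2/4$ and $w(x_D)\le5|D|+2D^2w(u)$. The logarithm in (12) is at most $O(\log|D|)$, and $\log|D|\le12k\log m$. The ratio of the right side of (12) to the left side is therefore at most
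$$O\Big(\frac{\beta\log|D|}{D^2}+\frac{\beta\log m}m\Big)<1.$$

**Case 2:** $D=-c$. Here $\delta_D=4c\hat\mu(b)-2\iota rc\hat\mu(u)\ge m^{-2}$. Since $x_c+x_{-c}=2a-4u+2\iota rb$, we also have $w(x_{-c})\le w(x_c)+\varepsilon$ with $\varepsilon=7/K$.

If $w(x_c)\ge\varepsilon$, the right side of (12) is at most $8\beta\varepsilon\,w(x_c)$. Otherwise it is at most $4\beta\varepsilon^2\log(r^{-6})$. Both bounds are $O(m^{-7})$, which is less than $m^{-4}\le\delta_D^2$. ∎

### D.5 Proof of Theorem 3

On $\mathcal E$, Lemma 6 allows us to apply Lemma 5 at the end of level $J$, with $k=J-1$. In the set $\{0,-u\}$, the leader is $0$ and has index $\log T$. Since $\beta w(u)^2\le1$,
$$I(-u)\ge\frac{\hat\mu(u)^2}{\beta w(u)^2}\ge\frac{m(J-1)}{72\beta}>\log T,$$
provided that $\beta\log m/m$ is small and $T$ is large.

The algorithm therefore pulls $0$. This leaves its state unchanged, so it pulls $0$ until the end, losing $T^{-1/16}$ per round. For large $T$,
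$$R_T\ge\tfrac12\,p_d\,2^{-J}\,T^{15/16}\ge T^{0.9}.\qquad∎$$

## E Regret of LinIMED-3 (Proof of Theorem 4)

**Upper bounds.** These are trivial for $\beta<2$, so let $\beta\ge2$. If $\hat\Delta(X_t)>0$, comparison with the leader's index gives
$$-\log\big(\beta w(X_t)^2\big)\le\log\big(C/\hat\Delta(X_t)^2\big).$$
Hence $\hat\Delta(X_t)\le\sqrt{C\beta}\,\bar w$ in every round.

If $Z_{t-1}\le\beta-1$, then $\sqrt\beta-\sqrt{Z_{t-1}}\ge1/(2\sqrt\beta)$. Comparing the scores of any arm $x$ and of $X_t$ gives
$$\frac{w(x)}{2\sqrt\beta}+\Delta_t\le\Delta_t(x)+(2+\sqrt C)\sqrt\beta\,\bar w.$$
This implies (3) with $B=2\sqrt\beta$ and $A=2(2+\sqrt C)\beta$. Consequently,
$$R_T\le\widetilde O(\sqrt T)+2T\,\mathbb P(Z^*\ge\beta-1).$$
For adaptive arm sets, bound the probability by (8). For oblivious arm sets, Lemma 3 bounds it by $\widetilde O(e^{-\beta/2})$.

**Lower bounds.** The two-armed bound supplies the term $\sqrt T$, so we may assume $\beta\le d\log T$. Apply Lemma 4 with the least $q\ge0$ for which $\zeta^2\ge\beta+1$. It succeeds with probability $\widetilde\Omega(1\wedge T^{(d-1)/2}e^{-\beta/2})$ in the adaptive case and $\widetilde\Omega(e^{-\beta/2})$ in the oblivious case.

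Then offer $\{0,\ y/\log T,\ -x\}$ in all remaining rounds. In the oblivious case $x$ and $y$ are deterministic, so this set is fixed in advance.

On the success event, the arm $y/\log T$ has a negative score, and $-x$ has score at most $-h/2$ for large $T$. The leader is therefore $0$, with index at most $\log(4C/h^2)$. Both other arms have $\beta w^2\to0$, so their indices tend to infinity. The algorithm pulls $0$ in at least $T/2$ rounds and loses $1/\log^2T$ in each. ∎
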